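# Stochastic CART Model Search Attains the Minimax Rate in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** At the temperature needed for learning, Metropolis-Hastings search on decision trees can mix exponentially slowly. We prove that it nevertheless finds trees of minimax accuracy in polynomial time. Let the regression function be $\alpha$-Hölder and depend on $s$ unknown predictors out of $p$. Start the grow-prune chain at the root and propose splits uniformly. After $8n^3p$ steps, and at every later time, its squared error is $n^{-2\alpha/(2\alpha+s)}$ up to logarithmic factors. This holds for all functions without qualitative interactions, including additive and monotone ones, and also under sufficient impurity decrease. Greedy CART misses the corresponding bound on error and size by a power of $n$. With twig moves and a coarse-to-fine schedule, the search attains the rate on the whole sparse Hölder class.

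**Keywords:** Decision Trees, Bayesian CART, MCMC Methods, Minimax Rate.

## 1 Introduction

Decision trees are usually grown by the greedy method of Breiman et al. (1984). Chipman et al. (1998) proposed to search for them with a Metropolis-Hastings (MH) algorithm instead. Two basic questions are whether this search finds a good tree in polynomial time, and whether it does better than the greedy method.

We consider a learning data set $(X_1,Y_1),\dots,(X_n,Y_n)$ of independent copies of $(X,Y)$, where $X$ is uniform on $[0,1]^p$ and $Y\in\{0,1\}$. The aim is to estimate the regression function
$$f(x):=\mathbb P(Y=1\mid X=x).$$
If $f$ is $\alpha$-Hölder and depends on $s$ coordinates, no estimator has worst-case squared error of smaller order than $n^{-2\alpha/(2\alpha+s)}$ (Stone, 1982).

Ispány and Krasznahorkay (2006) bounded the mixing times of two MH chains on decision trees, and asked how fast the best tree can be found from a learning data set. Their bounds contain the factor $\exp\{2C_R\}$, where $C_R$ is the range of the energy. They have $C_R\le 1/2$, so their target is within a constant factor of the uniform distribution. For a posterior distribution the range is of order $n$. Grow-prune chains can then mix exponentially slowly (Ronen et al., 2022; Kim and Ročková, 2023).

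Nearly minimax rates are known for the Bayesian CART posterior (Ročková and van der Pas, 2020) and for globally optimal trees (Xu, Ghosh and Tan, 2026). These results do not say whether a local search reaches such trees. The closest positive result on the search is that of Kim and Ročková (2023). They prove rapid mixing for one predictor, dyadic splits and step functions with large wavelet coefficients. Tan et al. (2024) give upper bounds for sums of trees on a fixed discrete predictor space.

For greedy CART, a logarithmic rate is known in additive models (Klusowski and Tian, 2024). Polynomial rates are known under sufficient impurity decrease, with an exponent depending on the constant in that condition (Chi et al., 2022; Mazumder and Wang, 2023). Xu, Cai and Tan (2026) obtain adaptive pointwise rates under structural conditions. Mondrian trees are minimax in dimension $p$, but their splits ignore the responses (Mourtada et al., 2020).

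The main result of this paper is that the search does not need to mix. In polynomial time it reaches the minimax rate up to logarithmic factors, without knowing $\alpha$ or the relevant predictors, and it keeps this rate afterwards. To our knowledge this is the first minimax guarantee on a smoothness class for the output of a single-tree MH search.

Section 2 introduces the trees and the function classes, and Section 3 defines two MH algorithms. Section 4 gives three lemmas which take the place of a mixing bound. In Section 5 we prove the main results, Theorems 1 and 2, and compare them with greedy CART. A short discussion closes the paper.

## 2 Decision Trees

Let $\bar n$ be the power of two with $n/2<\bar n\le n$. An *admissible split* is a pair $(j,v)$, where $1\le j\le p$ and $v\in(0,1)$ is a multiple of $1/\bar n$. There are $k=p(\bar n-1)$ of them. The split divides a box $A$ into $A'=A\cap\{x_j\le v\}$ and $A''=A\setminus A'$. It is allowed only if both parts have positive volume.

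Let $\ell(T)$ be the number of leaves of $T$, and let $\Omega$ be the set of trees with $\ell(T)\le n$. At most $(4k)^m$ trees have $m$ leaves. A node is identified by its path from the root, and the same letter denotes its box. Lebesgue measure is written $|\cdot|$, and $a_j=a_j(A)$ is the $j$th side length of $A$.

Let $f_A$ be the mean of $f$ on $A$, and put $V(A):=\int_A(f-f_A)^2$. Let $V(T)$ be the sum of $V(A)$ over the leaves of $T$.

Let $\varphi$ be the Gini index $t(1-t)$ or the entropy $-t\log t-(1-t)\log(1-t)$. Let $n_A$ be the number of observations in $A$ and $\hat y_A$ their mean response, with $\hat y_A=1/2$ if $n_A=0$. We allow any leaf score $e(A)$ such that
$$0\le e(A)-n_A\varphi(\hat y_A)\le\log(n+1).\tag{1}$$
The estimator $\hat f_T$ equals $\hat y_A$ on each leaf $A$.

A *twig* $\tau$ in $A$ is a nonempty sequence of splits. The first is applied to $A$, and each later one to a specified child of the previous split. With sums over the leaves $B$ of $\tau$, its gains are
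$$\Gamma(\tau):=V(A)-\sum_BV(B)=\sum_B|B|(f_B-f_A)^2,$$
$$\Gamma_\varphi(\tau):=|A|\varphi(f_A)-\sum_B|B|\varphi(f_B),\qquad G(\tau):=e(A)-\sum_Be(B).$$
For a single split $(j,v)$,
$$\Gamma=M(v)^2\Big(\frac1{|A'|}+\frac1{|A''|}\Big)\ge\frac{4M(v)^2}{|A|},\qquad M(v):=\int_{A'}(f-f_A).\tag{2}$$

**Definition 1.** *Fix $\eta\in(0,1/2)$ and $C_f\ge1$, and let $0<\alpha\le1$. The class $\mathcal H(s,\alpha)$ consists of the functions $f:[0,1]^p\to[\eta,1-\eta]$ which depend only on a set $S$ of $s$ coordinates and satisfy $|f(x)-f(x')|\le C_f|x_j-x'_j|^\alpha$ whenever $x,x'$ differ only in coordinate $j$.*

When $j$ is fixed, we write $x=(u,z)$ with $u=x_j$.

**Definition 2.** *(Q) The function $f$ has no qualitative interactions if, for all $j,u,u'$, the function $z\mapsto f(u',z)-f(u,z)$ does not take both signs.*

*(D) The function $f$ has sufficient impurity decrease with constant $\gamma\in(0,1]$ if, in every box $A$, the supremum of $\Gamma$ over all $j$ and all real splitting values is at least $\gamma V(A)$.*

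Condition (Q) holds for $f=F(g_1(x_1),\dots,g_p(x_p))$ whenever $F$ is nondecreasing in each argument. The $g_j$ may oscillate arbitrarily. This covers additive models, logistic additive models and monotone functions. Condition (D) is due to Chi et al. (2022).

Throughout, $d$ is the largest twig length in use, $L:=\log(np)$, and $\Lambda$ is a penalty per leaf. We assume
$$\kappa L\le\Lambda\le n,\qquad\text{and put}\qquad\lambda:=\Lambda/n,\qquad h:=\lambda^{1/(2\alpha+s)}.$$
Here $\kappa$ is a sufficiently large constant depending only on $s,d,\eta$. Positive constants $c,C$ depend only on $s,d,\eta,\alpha,C_f,\gamma$, and $n$ is assumed to exceed such a constant. We judge a tree by its error together with its size:
$$\mathcal E(T):=\|\hat f_T-f\|_2^2+\lambda\ell(T).$$

**Lemma 1.** *Let $f\in\mathcal H(s,\alpha)$. Then $\Gamma\le\Gamma_\varphi\le C\Gamma$ for every twig. Moreover, with probability at least $1-1/n$ the sample has the following two properties.*

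*(i) For every box $A$ cut out by admissible splits on $S$, and every twig $\tau$ in $A$ with at most $d$ admissible splits on any coordinates,*
$$|G(\tau)-n\Gamma_\varphi(\tau)|\le\frac{n\Gamma_\varphi(\tau)+\Lambda}{10d}.\tag{3}$$

*(ii) There is a number $e_*$ such that for all $T\in\Omega$, summing over its leaves,*
$$\frac n2\|\hat f_T-f\|_2^2-\frac\Lambda4\ell(T)\le\sum_Ae(A)-e_*\le CnV(T)+\Lambda\ell(T).\tag{4}$$

*Proof.* We use the complexity argument of Barron and Cover (1991). The constants in this proof depend only on $s,d,\eta$.

Let $\psi(q,y)$ be the squared loss for the Gini index, and the logarithmic loss for the entropy. Then $n_A\varphi(\hat y_A)=\min_q\sum_{X_i\in A}\psi(q,Y_i)$, and the minimum is attained at $\hat y_A$. For $Y\sim\text{Bernoulli}(g)$ put $Z=\psi(q,Y)-\psi(g,Y)$. For all $q\in[0,1]$,
$$\mathbb Ee^{-Z/2}\le1-(q-g)^2/4.$$
Indeed, the left side equals $\sqrt{qg}+\sqrt{(1-q)(1-g)}$ for the logarithmic loss. For the squared loss it is at most $e^{-3(q-g)^2/8}$ by Hoeffding's lemma. If $q,g\in[\eta,1-\eta]$, then also $|Z|\le C|q-g|$ and $(q-g)^2\le\mathbb EZ\le C(q-g)^2$. Taking $q=f_A$, $g=f_B$ and summing with weights $|B|$ gives $\Gamma\le\Gamma_\varphi\le C\Gamma$.

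Now let $q,g$ be fixed functions on a box $A$. Suppose that either $g=f$, or $g$ is the cellwise mean of $f$ for a partition on whose cells $q$ is constant. Put
$$Z_n:=\sum_{X_i\in A}\{\psi(q(X_i),Y_i)-\psi(g(X_i),Y_i)\}.$$
By the Markov and Bernstein inequalities, each of the bounds
$$Z_n\ge\frac n2\int_A(q-g)^2-2x,\qquad |Z_n-\mathbb EZ_n|\le C\big(\sqrt{x\,\mathbb EZ_n}+x\big)\tag{5}$$
fails with probability at most $2e^{-x}$. The second requires $q\in[\eta,1-\eta]$.

For (ii), take $g=f$, $e_*=\sum_i\psi(f(X_i),Y_i)$ and $x=CL\ell(T)$. Apply the first bound to all trees and to all of their at most $(n+1)^{2\ell(T)}$ possible vectors of leaf values. Apply the second with $q$ the leafwise mean of $f$. A union bound and (1) give (4) when $\kappa$ is large.

For (i), there are at most $e^{CL}$ pairs $(A,\tau)$, so take $x=CL$. The first bound gives $|e(B)-\sum_{X_i\in B}\psi(f_B,Y_i)|\le CL$ for $B=A$ and for every leaf $B$ of $\tau$. Apply the second with $q=f_A$ and $g$ the leafwise mean on $\tau$, so that $\mathbb EZ_n=n\Gamma_\varphi(\tau)$. We obtain $|G-n\Gamma_\varphi|\le C(\sqrt{nL\Gamma_\varphi}+L)$. This implies (3) when $\kappa$ is large. ∎

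From now on we fix a sample satisfying (i) and (ii). Probabilities and expectations refer to the randomness of the search.

## 3 Metropolis-Hastings Algorithms on Decision Trees

The target is the Gibbs distribution
$$\pi(T)\propto e^{-H(T)},\qquad H(T):=\sum_{A\text{ leaf of }T}e(A)+\Lambda\ell(T),\qquad T\in\Omega.$$
For $e(A)=n_A\varphi(\hat y_A)$, the energy $H$ is the cost-complexity criterion of CART. The score $e(A)=\log\{(n_A+1)\binom{n_A}{n_A\hat y_A}\}$ also satisfies (1), with $\varphi$ the entropy. For this score $\pi$ is exactly the Bayesian CART posterior, with uniform priors on the leaf probabilities and tree prior proportional to $e^{-\Lambda\ell(T)}$.

For $2\le2^m\le\bar n$, the kernel $K_{d,m}$ uses twigs with at most $d$ splits whose splitting values are multiples of $2^{-m}$. It makes one of two proposals, each with probability $1/2$.

- GROW: Choose a leaf uniformly. Choose a length $l\le d$ with probability proportional to $n^{-2l}$. Attach a twig whose $l$ splits are independent and uniform among all splits on this grid, with sides chosen by fair coins.
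- PRUNE: Choose uniformly a node whose subtree is such a twig, and make it a leaf.

If the proposal is impossible or is not in $\Omega$, the chain stays where it is. Otherwise, writing $q$ for the proposal kernel, $T'$ is accepted with probability
$$\min\Big\{1,\frac{\pi(T')q(T',T)}{\pi(T)q(T,T')}\Big\}.$$
Each $K_{d,m}$ is reversible with respect to $\pi$. Both algorithms start from the tree $T_0$ with one leaf.

**The plain search** uses $d=1$ and $2^m=\bar n$. This is the usual grow-prune chain, with the split drawn uniformly from all admissible splits, as in the second chain of Ispány and Krasznahorkay (2006). A side of a leaf is therefore hit roughly in proportion to its length. Our proof relies on this feature, which the rule "choose a variable, then a value inside the leaf" does not have.

**The coarse-to-fine search** uses a fixed $d\ge2s$. In epoch $m=1,2,\dots,\log_2\bar n$ it makes $N_1:=n^{3d+2}p^d$ steps of $K_{d,m}$. It then continues with the last kernel. Twig moves were introduced by Kim and Ročková (2023).

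Call a move a *steep descent* if it lowers $H$ by at least $\Lambda/4$, and call its reverse a *steep ascent*. Every possible move has proposal probability at least $n^{-3d}p^{-d}\ge e^{-\Lambda/8}$. Hence a proposed steep descent is always accepted, and from any state
$$\mathbb P(\text{the next step is a steep ascent})\le e^{-\Lambda/8}.\tag{6}$$

**Remark 1.** These chains do not mix rapidly, by the bottleneck argument of Ronen et al. (2022). Suppose that two root splits have $\Gamma\ge c$ and that $\lambda\to0$. By (3), the trees with either root split have total mass at least $e^{c'n}\pi(T_0)$. Each of these two sets can be left only through $T_0$, so the mixing time is exponential in $n$.

## 4 Risk of Reversible Markov Chains

The first lemma shows that it is enough to visit a good tree once.

**Lemma 2.** *Let $(T_N)$ be a Markov chain all of whose kernels leave $\pi$ invariant. Let $\nu$ be a stopping time, and let $\mathcal G\subseteq\{\nu\le N\}$ be an event determined at time $\nu$. Then*
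$$\mathbb E\,\mathcal E(T_N)\le C\,\mathbb E\big[(V(T_\nu)+\lambda\ell(T_\nu))1_{\mathcal G}\big]+2\Lambda\,\mathbb P(\mathcal G^c).$$

*Proof.* If $\pi K=\pi$, then $K(T,T')\le\pi(T')/\pi(T)$. By (4),
$$H(T')-e_*\ge n\mathcal E(T')/2+\Lambda\ell(T')/4.$$
Since $\sum_{T'}e^{-\Lambda\ell(T')/4}\le1$, we get
$$\sum_{T'}K(T,T')e^{n\mathcal E(T')/2}\le e^{H(T)-e_*}.$$
Jensen's inequality and (4) give $\sum_{T'}K(T,T')\mathcal E(T')\le C(V(T)+\lambda\ell(T))$. Apply this at time $\nu$ on $\mathcal G$. On $\mathcal G^c$ use $\mathcal E\le1+\Lambda\le2\Lambda$. ∎

The second lemma uses the decrease of relative entropy. Liu et al. (2024) used this decrease to study slowly mixing chains.

**Lemma 3.** *For either search, the expected number of steep descents in the first $N\le e^{\Lambda/8}$ steps is at most $2n$.*

*Proof.* Let $P_t$ be the law of $T_t$, and let $K$ be the kernel used at that step. Put
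$$P(T,T')=P_t(T)K(T,T'),\qquad Q(T,T')=P_{t+1}(T')K(T',T).$$
By reversibility, $\mathrm{KL}(P\|Q)=\mathrm{KL}(P_t\|\pi)-\mathrm{KL}(P_{t+1}\|\pi)$. The set $E$ of steep descents has $Q(E)\le e^{-\Lambda/8}$ by (6). The variational formula for relative entropy gives
$$P(E)\le\mathrm{KL}(P\|Q)+\log\mathbb E_Q\exp\{1_E\}\le\mathrm{KL}(P\|Q)+2e^{-\Lambda/8}.$$
The sum over $t<N$ is at most $\log\pi(T_0)^{-1}+2$. Finally, $\sum_Te^{-H(T)}\le2e^{-\Lambda}$ and $H(T_0)\le n\log2+\log(n+1)+\Lambda$. Therefore $\log\pi(T_0)^{-1}\le n$. ∎

The third lemma concerns the *auxiliary chain*, which is the plain search with all steep ascents rejected. Call a split *strong* if $\Gamma\ge2\lambda$. By (3) and induction, the auxiliary chain has two properties.

1. Every split it accepts has $\Gamma\ge c_0\lambda$, for a constant $c_0>0$. Splits outside $S$ have $\Gamma=0$, so they are never accepted. Also $\ell(T)\le1+1/(4c_0\lambda)<n$, because the gains sum to at most $1/4$.
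2. A strong split is accepted whenever it is proposed, and is never removed.

Other splits may be added and removed any number of times.

Let $\nu$ be the first time at which no leaf has an admissible strong split. Before $\nu$, each step adds a strong split with probability at least $1/(2nk)$. Fewer than $n$ strong splits can ever be added. A Chernoff bound gives
$$\mathbb P(\nu>8n^3p)\le e^{-n}.\tag{7}$$

**Lemma 4.** *Let $\mathcal A$ be a fixed set of nodes, closed under taking ancestors. Suppose that each node of $\mathcal A$ has at least $\bar n/t$ designated strong splits, called good. Suppose also that the path to each node of $\mathcal A$ contains fewer than $I$ good splits, where $I$ is an integer. Then for the auxiliary chain,*
$$\mathbb E\,\#\{\text{nodes of }T_\nu\text{ in }\mathcal A\}\le2\big(1+(I+s)t\big)^s.$$

*Proof.* The potential below is modelled on $\prod_j(1+ta_j)$, the expected number of cells of a Mondrian partition (Mourtada et al., 2020). We replace Mondrian time by the number of good splits that may still occur.

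Write $i^{(r)}=i(i+1)\cdots(i+r-1)$, with $i^{(0)}=1$, and put
$$F_i(A):=\sum_{J\subseteq S}i^{(\#J)}\prod_{j\in J}ta_j(A).$$
Let $F_i^j(A)$ be the same sum restricted to $J\not\ni j$. For a split in direction $j\in S$,
$$F_i(A')+F_i(A'')-F_i(A)=F_i^j(A)\ge0.$$
Since $i^{(r)}-(i-1)^{(r)}=r\,i^{(r-1)}$, we also have, for $i\ge1$,
$$F_i(A)-F_{i-1}(A)=t\sum_{j\in S}a_jF_i^j(A).$$

Let $i(A)$ be $I$ minus the number of good splits on the path to $A$. Remove from $T$ all descendants of nodes outside $\mathcal A$. Let $\Phi(T)$ be the sum of $F_{i(A)}(A)$ over the leaves of the remaining tree.

Moves at nodes outside $\mathcal A$ do not change $\Phi$. A pruned split is never good, so pruning does not increase $\Phi$.

Now consider a leaf $A\in\mathcal A$ of $T$, with $i=i(A)\ge1$. An accepted split in direction $j$ which is not good increases $\Phi$ by $F_i^j(A)$. A good split changes $\Phi$ by
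$$F_{i-1}^j(A)-\{F_i(A)-F_{i-1}(A)\}\le F_i^j(A)-t\sum_{j'\in S}a_{j'}F_i^{j'}(A).$$
All splits of $A$ are proposed with equal probability, and good ones are always accepted. There are at most $\bar na_j$ splits in direction $j$. The sum of the expected increments over all splits of $A$ is therefore at most
$$\sum_{j\in S}\bar na_jF_i^j(A)-\frac{\bar n}t\cdot t\sum_{j\in S}a_jF_i^j(A)=0.$$
Thus $\Phi$ is a nonnegative supermartingale, and $\mathbb E\Phi(T_\nu)\le\Phi(T_0)\le(1+(I+s)t)^s$. Since $F_i\ge1$, at most $2\Phi(T)$ nodes of $T$ lie in $\mathcal A$. ∎

## 5 Speed and Accuracy of the MH Algorithms

**Theorem 1.** *Let $s\ge2$, and let $f\in\mathcal H(s,\alpha)$ satisfy (Q) or (D). With probability at least $1-1/n$ over the sample, the plain search satisfies*
$$\mathbb E\big[\|\hat f_{T_N}-f\|_2^2+\lambda\ell(T_N)\big]\le C\Big(\frac\Lambda n\Big)^{2\alpha/(2\alpha+s)}\log^{s+3}n\qquad\text{for all }N\ge8n^3p.$$

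**Remark 2.** For $\Lambda=\kappa\log(np)$ this is the minimax rate of $\mathcal H(s,\alpha)$, up to powers of $\log(np)$. For $\alpha=1$ the subclass (Q) has the same minimax exponent. Indeed, adding a function with small Lipschitz constant to an increasing linear function of $x_S$ leaves it monotone.

*Proof.* If $\lambda$ is bounded below by a constant, Lemma 2 with $\nu=0$ suffices. So let $\lambda$ be small.

**Step 1: reduction to a subtree.** For the auxiliary chain we shall construct a pruning $T'$ of $T_\nu$ such that
$$\mathbb E[V(T')+\lambda\ell(T')]\le Ch^{2\alpha}\log^{s+3}n.\tag{8}$$
Every split of $T_\nu$ has gain at least $c_0\lambda$, so
$$c_0\lambda\{\ell(T_\nu)-\ell(T')\}\le V(T')-V(T_\nu).$$
Hence (8) also holds for $T_\nu$, with another constant.

Run the plain search and the auxiliary chain with the same random numbers. By (6) and (7), with probability at least $1-2/n$ they agree up to time $\nu$, and $\nu\le8n^3p$. Since $\Lambda/n\le h^{2\alpha}$, Lemma 2 gives the theorem.

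It remains to prove (8). Steps 2–5 treat (Q), and Step 6 treats (D).

**Step 2: pairs which should be separated.** Consider the triples $(j,r,\delta)$ with $j\in S$ and with $r\in[h,1/2]$ and $\delta\in[h^\alpha,1/2]$ powers of two. Fix one triple, and define $b$ by $C_f(2b)^\alpha=\delta/4$. Then $b\ge ch$, so $b\bar n\ge8$. For a node $A$ put
$$w_A(u):=\big|\{z:(u,z),(u+r,z)\in A,\ |f(u+r,z)-f(u,z)|\ge\delta\}\big|,$$
$$\theta_A:=\frac{16\sqrt{\lambda|A|}}{\delta b},\qquad U_A:=\{u\in U_{A^-}:w_A(u)\ge\theta_A\}.$$
Here $A^-$ is the parent of $A$, and for the root we set $U_{A^-}=[0,1]$. Thus $U_A$ records the positions at which $A$ and all its ancestors contain many pairs with a large difference. Let $\beta_A$ be the number of *blocks* $[ib,(i+1)b)$ which meet $U_A$.

We claim that a node with $\beta_A\ge1$ has at least
$$\beta_Ab\bar n/16\tag{9}$$
strong splits for which both children have $\beta\le3\beta_A/4$. We call all such splits good.

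Let $u\in U_A$ lie in block $i$, and write $w=w_A(u)$. The Hölder condition gives $r\ge8b$. Hence the intervals
$$J_i=((i+1)b,(i+2)b),\qquad J_i'=((i-1)b+r,\ ib+r)$$
lie in $(u,u+r)$. They are within distance $2b$ of $u$ and $u+r$, respectively.

By (Q), the differences counted in $w$ have a common sign, say positive. Let $v\in J_i$ and $v'\in J_i'$. Then $f(v',z)-f(v,z)\ge\delta/2$ for every $z$ counted in $w$. By (Q) again, this difference is nonnegative for all other $z$. The derivative of the function $M$ in (2) therefore satisfies
$$M'(v')-M'(v)\ge\delta w/2\qquad\text{for all }v\in J_i,\ v'\in J_i'.$$
So either $M'\ge\delta w/4$ throughout $J_i'$, or $M'\le-\delta w/4$ throughout $J_i$.

On that interval, $|M|<\delta wb/16$ holds only on a subinterval of length at most $b/2$. At least $b\bar n/2-2\ge b\bar n/4$ admissible values therefore have $|M|\ge\sqrt{\lambda|A|}$. They are strong by (2).

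After a split in $J_i\cup J_i'$, the set $U$ of the left child meets only blocks before block $i$. That of the right child meets only blocks after it. At least half of the $\beta_A$ occupied blocks have at most $3\beta_A/4$ occupied blocks on each side. Each splitting value lies in at most two of the intervals $J_i,J_i'$. This proves (9).

**Step 3: size of the subtree.** Let $Z_\beta$ be the number of nodes of $T_\nu$ with $\beta_A\ge\beta$. We have $\beta_A\le2/b$, and $\beta_A$ does not increase along a path. So the path to a node with $\beta_A\ge1$ contains at most $C\log n$ good splits. Lemma 4 with $t=16/(\beta b)$ gives
$$\mathbb EZ_\beta\le C\Big(\frac{\log n}{\beta b}\Big)^s,\qquad1\le\beta\le2/b.\tag{10}$$

Let the internal nodes of $T'$ be those nodes of $T_\nu$ for which $U_A\ne\emptyset$ for at least one triple. This set is closed under taking ancestors. Its members have strong splits, so they are internal in $T_\nu$. Thus $T'$ is a pruning of $T_\nu$. Sum (10) with $\beta=1$ over the triples. The sum over $\delta$ is geometric, so
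$$\lambda\,\mathbb E\ell(T')\le C\lambda h^{-s}\log^{s+1}n=Ch^{2\alpha}\log^{s+1}n.\tag{11}$$

**Step 4: pairs which are not separated.** For a fixed triple, let $\mu(j,r,\delta)$ be the volume of the set of points $(u,z)$ such that $(u,z)$ and $(u+r,z)$ lie in the same leaf of $T'$ and their $f$-values differ by at least $\delta$.

That leaf has $U=\emptyset$. Hence there is a first node $B$ on its path with $u\notin U_B$. Put $D_B:=U_{B^-}\setminus U_B$. Since $w_B<\theta_B$ on $D_B$,
$$\mu(j,r,\delta)\le\sum_B\int_{D_B}w_B\le\frac{16\sqrt\lambda}{\delta b}\sum_B|D_B|\sqrt{|B|}.\tag{12}$$
The sum runs over the root, which contributes at most 1 to the last sum, and over the children of nodes with $U\neq\emptyset$.

Group these children according to $\beta\le\beta_{B^-}<2\beta$, where $\beta=1,2,4,\dots$. A group has at most $2Z_\beta$ members. The members containing a given point lie on one path. Their sets $D_B$ are disjoint, and are contained in the set $U_{B^-}$ of the first of them. That set has measure at most $2\beta b$. Integrating over the point gives
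$$\sum_{B\text{ in the group}}|B|\,|D_B|^2\le(2\beta b)^2.$$
By the Cauchy-Schwarz inequality and (10), the expected contribution of the group to the last sum in (12) is at most
$$2\beta b\sqrt{2\,\mathbb EZ_\beta}\le C(\beta b)^{1-s/2}\log^{s/2}n\le Cb^{1-s/2}\log^{s/2}n.$$
There are at most $C\log n$ groups. Recall that $s\ge2\ge2\alpha$, $\delta\ge h^\alpha$ and $\sqrt\lambda=h^{\alpha+s/2}$. We conclude that
$$\delta^2\,\mathbb E\mu(j,r,\delta)\le C\sqrt\lambda\,\delta^{1-s/(2\alpha)}\log^{s/2+1}n\le Ch^{2\alpha}\log^{s/2+1}n.\tag{13}$$

**Step 5: error of the subtree.** Let $\omega_{A,j}(\rho)$ be the $L^2$ norm of $f(u+\rho,z)-f(u,z)$ on the set where both points lie in $A$. The Efron-Stein inequality (Boucheron et al., 2013, Theorem 3.1) for the uniform distribution on $A$ reads
$$V(A)\le\sum_{j\in S}\frac1{a_j}\int_0^{a_j}\omega_{A,j}(\rho)^2\,d\rho.$$
The function $\omega_{A,j}$ is subadditive, because $A$ is a box. Each $\rho<1$ is a sum of distinct values $r$ from Step 2 and a remainder of at most $2h$. Hence
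$$V(A)\le C\log n\,\Big(h^{2\alpha}|A|+\sum_{j,r}\omega_{A,j}(r)^2\Big).$$
Sorting the differences by size gives
$$\sum_{A\text{ leaf of }T'}\omega_{A,j}(r)^2\le4h^{2\alpha}+4\sum_\delta\delta^2\mu(j,r,\delta).$$
By (13), $\mathbb EV(T')\le Ch^{2\alpha}\log^{s/2+4}n$. Together with (11), this proves (8) under (Q).

**Step 6: condition (D).** Call a node *rough* if $V(A)\ge\max\{h^{2\alpha}|A|,\ 32\lambda/\gamma\}$. Call a split of a rough node good if $\Gamma\ge\gamma V(A)/16$. Good splits are strong. We show that a rough node has at least $ch\bar n$ of them.

Take a real split $(j,v)$ with gain $\Gamma_0\ge\gamma V(A)/2$. After a translation and a reflection, the $j$th side is $[0,a]$ and $v\le a/2$. Let $g(u)$ be the mean of $f-f_A$ on the slice $x_j=u$, and put $R(u)=\int_0^ug$. By (2), the gain at $u$ is
$$|A|\,R(u)^2/\{u(a-u)\}.\tag{14}$$
Changing the sign if necessary, write $R(v)=\zeta v$ with $\zeta>0$. Then $\Gamma_0/|A|\le2\zeta^2v/a\le\zeta^2$, so $\zeta\ge ch^\alpha$.

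Let $u_0$ be the last point of $[0,v]$ with $g(u_0)\ge\zeta/2$. Then $R(u_0)\ge\zeta v/2$. By the Hölder condition, $g\ge\zeta/4$ on $[u_0,u_0+ch]$. This interval lies inside the side, because $R(a)=0$. On it we have $R(u)\ge\zeta(u+v)/4$, so (14) is at least $|A|\zeta^2v/(4a)\ge\Gamma_0/8$. This gives the required good splits.

Let $I=\lceil(16/\gamma)\log n\rceil$, and let $\chi(A)$ count the good splits on the path to $A$. Let $\mathcal A$ consist of the nodes with $\chi(A)<I$ which are rough together with all their ancestors. Let the internal nodes of $T'$ be the nodes of $T_\nu$ in $\mathcal A$. As in Step 3, $T'$ is a pruning of $T_\nu$, and Lemma 4 gives $\mathbb E\ell(T')\le C(h^{-1}\log n)^s$.

The sum of $V(A)(1-\gamma/16)^{-\chi(A)}$ over the leaves does not increase when a leaf is split. So the leaves of $T'$ with $\chi(A)=I$ contribute at most $1/n$ to $V(T')$. The other leaves are not rough. Therefore
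$$V(T')\le1/n+h^{2\alpha}+32\lambda\ell(T')/\gamma,$$
which proves (8) under (D). ∎

Conditions (Q) and (D) exclude functions such as checkerboards, whose structure no single split detects. The second algorithm needs neither condition.

**Theorem 2.** *Let $s\ge1$, and let $f\in\mathcal H(s,\alpha)$ be arbitrary. With probability at least $1-1/n$ over the sample, the coarse-to-fine search satisfies*
$$\mathbb E\big[\|\hat f_{T_N}-f\|_2^2+\lambda\ell(T_N)\big]\le C\Big(\frac\Lambda n\Big)^{2\alpha/(2\alpha+s)}\qquad\text{for all }N\ge n^{3d+2}p^d\log_2n.$$

**Remark 3.** The power of $p$ now grows with $s$. The class contains smoothed noisy parities of $s$ variables, for which no algorithm with running time $p^{o(s)}$ is known.

*Proof.* Again we may suppose that $\lambda$ is small. Choose $m_0$ with $h/2<2^{-m_0}\le h$, and consider the first $m_0$ epochs. They last at most $e^{\Lambda/8}/n$ steps.

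Call a tree *clean* if all its splits are on $S$. During these epochs a clean tree has
$$\ell(T)\le(2/h)^s\le n-d,\tag{15}$$
so the restriction to $\Omega$ blocks no GROW move.

We first show that the tree stays clean with probability at least $1-C/n$. Let $T$ be clean. Consider a proposed twig $\tau$ of length $l$ which has a split outside $S$ and is not a steep ascent. Then $G(\tau)>(l-1/4)\Lambda$.

Splits outside $S$ have zero population gain, so by (3) the twig also has a split on $S$. Deleting all splits outside $S$ gives a twig $\tau^\circ$ of length $1\le l^\circ\le l-1$. Each remaining split acts on a box with the same projection on $S$ and no smaller volume. Hence $\Gamma_\varphi(\tau^\circ)\ge\Gamma_\varphi(\tau)$. Using (3) twice,
$$G(\tau^\circ)+\Lambda\ge\Big(1-\frac1{5d}\Big)\big(G(\tau)+\Lambda\big)\ge\Big(l+\frac14\Big)\Lambda.$$
Thus attaching $\tau^\circ$ is a steep descent.

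Fix $\tau^\circ$. Inside a longer twig of a given length, there are at most $2^d$ choices for the positions of its splits. Each additional split multiplies the probability of the length by $n^{-2}$. So the twigs which reduce to $\tau^\circ$ have total proposal probability at most $2^{d+1}n^{-2}$ times that of $\tau^\circ$. By (6), the probability of leaving the clean trees in one step from $T$ is at most
$$e^{-\Lambda/8}+2^{d+1}n^{-2}\,\mathbb P(\text{steep descent}\mid T).$$
Summing over the steps and using Lemma 3 gives a total of at most $C/n$.

Next, whenever a steep descent can be proposed, one occurs with probability at least $n^{-3d}p^{-d}=n^2/N_1$. By Lemma 3, the probability that one can be proposed at all $N_1$ steps of epoch $m_0$ is at most $2/n$. So with probability at least $1-C/n$ this epoch has a first time $\nu$ at which $T_\nu$ is clean and no steep descent can be proposed.

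Each leaf $A$ of $T_\nu$ is a union of grid boxes $B$ with side $2^{-m_0}$ in the coordinates of $S$ and side 1 in the others. If $B\ne A$, some twig with at most $2s$ splits has $B$ as a leaf. This twig is not a steep descent, so (3) gives
$$|B|(f_B-f_A)^2\le C\lambda.$$
Hence $|f_B-f_A|\le Ch^\alpha$. Also $|f-f_B|\le sC_fh^\alpha$ on $B$. Therefore $V(T_\nu)\le Ch^{2\alpha}$, and (15) gives $\lambda\ell(T_\nu)\le Ch^{2\alpha}$. Lemma 2 completes the proof. ∎

For comparison, we check that the greedy method does not satisfy Theorem 1. Call a tree *greedy* if the split at each internal node maximizes $G$ among the admissible splits of that node. This allows every stopping rule and every pruning rule.

**Proposition 1.** *Let $s\ge3$ and let $\lambda$ be small. There is an additive $f\in\mathcal H(s,\alpha)$, depending on $\lambda$, such that with probability at least $1-1/n$ every greedy tree has*
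$$\mathcal E(T)\ge c\lambda^{\vartheta},\qquad\vartheta:=\frac{\alpha}{1+\alpha}\cdot\frac{2\alpha}{2\alpha+s-2}<\frac{2\alpha}{2\alpha+s}.$$

*Proof.* We need an $\alpha$-Hölder function $W$ whose primitive, on every interval of length $a\le1$, is at uniform distance at least $ca^{1+\alpha}$ from the affine functions. For $\alpha=1$ take $W(u)=u$.

For $\alpha<1$ take $W(u)=\sum_{m\ge0}Q^{-m\alpha}\cos(Q^mu)$ with $Q$ large. Let $m$ be minimal with $3\pi Q^{-m}\le a$. Inside the interval, form a second difference of the primitive with step $\pi Q^{-m}$, centred where $\sin(Q^mu)=\pm1$. Its modulus is at least
$$Q^{-m(1+\alpha)}\Big(4-\frac4{Q-1}-\frac{\pi^2}{Q^{1-\alpha}-1}\Big)\ge ca^{1+\alpha},$$
as required.

Put $w=\lambda^{1/(2\alpha+s-2)}$. Choose $b$ within a factor 2 of $w^{\alpha/(1+\alpha)}$ such that $1/(2b)$ is an integer. Let $g(u)=b^\alpha\sin\{2\pi(u-1/4)/b\}$ on $[1/4,3/4]$, and $g=0$ elsewhere. For a small constant $c_1$ define
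$$f(x)=\frac12+c_1\Big(\sum_{j\le s-2}W(x_j)+g(x_{s-1})+g(x_s)\Big).$$

A *column* is a box restricted only in the first $s-2$ coordinates. Let $a$ be the longest of these $s-2$ sides, and suppose that $a\ge w$, so that $a\bar n$ is large. By (14), the ratio $\Gamma/|A|$ in a column $A$ is:

- at least $ca^{2\alpha}$ for some admissible split;
- at most $Ct(1-t)a_j^{2\alpha}$ for a split at relative position $t$ in a direction $j\le s-2$;
- at most $Cb^{2+2\alpha}\le Cw^{2\alpha}$ in every other direction.

Suppose that all $s-2$ sides are at least $c_2a$ and that $a\ge C_2w$. If $C_2$ is large in terms of $c_2$, the best gain is a large multiple of $\lambda$. By (3), the greedy split then has $\Gamma/|A|\ge ca^{2\alpha}$, with $c$ independent of $c_2$ and $C_2$. It therefore has $j\le s-2$, and both pieces have length at least $c'a$. Take $c_2=c'$, and then choose $C_2$. By induction, each leaf of a greedy tree is a column, or lies in a column with $a<C_2w$.

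Let $E=\{x_{s-1},x_s\in[1/4,3/4]\}$, and let $A$ be a leaf. If $A\cap E$ has a side of length at least $b$ in direction $s-1$ or $s$, then $V(A)\ge cb^{2\alpha}|A\cap E|$. Otherwise $A$ is not a column, and $|A\cap E|\le Cw^{s-2}b^2$. Since $|E|=1/4$, either $V(T)\ge cb^{2\alpha}$ or
$$\lambda\ell(T)\ge c\lambda w^{2-s}b^{-2}=cw^{2\alpha}b^{-2}\ge cb^{2\alpha}.$$
Finally, $\|\hat f_T-f\|_2^2\ge V(T)$ and $b^{2\alpha}\ge c\lambda^\vartheta$. ∎

**Example 1.** Consider additive Lipschitz functions of $s=10$ predictors, and ignore logarithmic factors. The worst-case value of $\mathcal E$ is at most $n^{-1/6}$ for the plain search, and at least $n^{-1/10}$ for greedy CART. For general $\alpha$, the ratio of the two exponents tends to $1+1/\alpha$ as $s$ grows.

## 6 Conclusions

Stochastic CART search can be slow as a sampler and still be efficient as an estimator. With uniformly proposed splits, the grow-prune chain reaches the Hölder minimax rate up to logarithmic factors under (Q) or (D), in a number of steps linear in $p$. On additive functions its worst-case balance of error and size is better than that of greedy CART by a power of $n$. With twigs and a coarse-to-fine schedule, the rate holds on the whole sparse Hölder class. By Lemma 2, once the stated times have passed, any moves which preserve $\pi$ may be added without affecting the bounds. This includes the CHANGE and SWAP moves.

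The theorems concern the accuracy of the trees visited. They do not imply that the exact minimizer of $H$ is found, or that posterior probabilities are approximated. The proofs use independent predictors. It remains open whether the results extend to dependent predictors, or to chains which use CHANGE moves from the first step.
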